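# Optimal Window Sizes for Bootstrap Change Point Detection in Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the calibration of Avanesov's multiscale change-point test, which scans $N$ observations with Gaussian process likelihood ratios. The original validity theorem asks for windows longer than $\log^{15}N$. We compare the residual bootstrap with the data directly, without Gaussian approximation. For regular statistics and a calibration sample of polynomial size, the Kolmogorov error is at most of order $\sqrt{\log N/n_-}+\Delta\sqrt{n_+\log N}$. Here $n_\pm$ are the extreme window sizes and $\Delta$ is the accuracy of the pilot estimator. Both terms are attained, so the threshold for the window size is $\log N$. A second theorem requires no spectral condition. We also show that the original statement needs an additional hypothesis, and that its random signs can make the bootstrap inconsistent under skewed noise.

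## 1 Introduction

A common way to detect a break in a regression function is to compare the fits on two adjacent windows, for all positions and several window sizes. Short windows localize large breaks, while long ones reveal small breaks. The usable range of sizes is limited by our ability to calibrate all these statistics at once.

Avanesov [1] proposed such a test, based on Gaussian process likelihood ratios and a residual bootstrap. For $N$ observations, window sizes between $n_-$ and $n_+$, and a pilot estimator of accuracy $\Delta$, his main result [1, Theorem 3.1] asserts that the bootstrap is consistent if
$$\frac{\log^{15}N}{n_-^{1-6\gamma}}\to0,\qquad \Delta\,n_+^{1/2+\gamma+\delta}\to0 .\tag{1.1}$$
Here $\delta>0$, and $n^\gamma$ bounds the linear coefficients of the statistics. The proof uses a Gaussian approximation whose error bound is at best $n_-^{-1/8}$.

Gaussian approximation has advanced considerably since then. For $p$ bounded linear statistics of $n$ observations its sharp rate is $n^{-1/2}\log^{3/2}p$ [7]; see [14] for bootstrap bounds. This route therefore stops at $n\gg\log^3p$, a restriction also familiar from multiscale scans [11]. Quadratic statistics are treated in [13, 12, 4]. For bounded indefinite kernels, the bound of [12] requires $n\gg\log^7p$ and an effective rank much larger than $\log^6p$ (see [4, Remark 3.3]). Low ranks are covered for positive semidefinite forms in [4] and, for moving sums over long windows, in [18]. The forms in [1] are indefinite.

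Our contribution consists of:

- a finite-sample bound which, in the regime considered in [1], replaces the first condition in (1.1) by $\log N=o(n_-^{1-2\gamma})$ and the second by $\Delta\sqrt{n_+\log N}\to0$;
- a matching lower bound for $\gamma=0$, where the short-window error $\sqrt{\log N/n_-}$ is smaller by a factor $\log N$ than the sharp Gaussian rate;
- consistency without any condition on the rank, with $\log^8N$ in place of $\log^{15}N$;
- an analysis of the random signs used in [1], including a counterexample to the theorem as stated there.

Section 2 describes the procedure and Section 3 states the results. The proofs are given in the appendices.

## 2 The approach

We work under the null hypothesis
$$y_i=\mu_i+\varepsilon_i,\qquad \mu_i=f^*(X_i),\qquad i=1,\dots,N .$$
The covariates are deterministic. The errors are i.i.d. with a centered law $P$ of variance one, and $\mathbb E e^{\varepsilon_1^2/\mathfrak g^2}\le2$.

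Let $\mathfrak N$ be a set of window sizes with minimum $n_-$ and maximum $n_+$. Let $J$ be the set of pairs $j=(n,t)$ with $n\in\mathfrak N$ and $n\le t\le N-n$. Given a covariance function $\mathsf k$, put
$$K_j=\big(\rho_n\mathsf k(X_i,X_{i'})\big)_{t-n<i,i'\le t+n}+\sigma^2I ,$$
and obtain $K_j^0$ from $K_j$ by setting its two off-diagonal $n\times n$ blocks to zero. The likelihood ratio statistic of [1] is
$$A_j=y^TB_jy,\qquad B_j=\tfrac12\big(K_j^{-1}-(K_j^0)^{-1}\big),$$
where $B_j$ is padded with zeros. The kernel and the parameters $\rho_n,\sigma$ are deterministic and may depend on $N$. Note that $|J|\le N^2$ and $\|B_j\|\le1/(2\sigma^2)$. We discard the indices with $B_j=0$.

Let $\hat y\in\mathbb R^N$ be any estimate of $\mu$, called the pilot. Fix a calibration set $\mathcal I$ of $m\ge3$ indices, with residuals $\hat\varepsilon_k=y_k-\hat y_k$. Draw independent indices $\iota_i$ uniformly from $\mathcal I$, and independent random signs $\varsigma_i$. We consider two schemes:
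$$\text{signed: } y_i^\flat=\hat y_i+\varsigma_i\hat\varepsilon_{\iota_i},\qquad \text{centered: } y_i^\flat=\hat y_i+\hat\varepsilon_{\iota_i}-\frac1m\sum_{k\in\mathcal I}\hat\varepsilon_k .$$
The first is that of [1], and the second is the classical residual bootstrap. We call the scheme *matched* if it is centered, or if it is signed and $P$ is symmetric.

Write $A_j^\flat=(y^\flat)^TB_jy^\flat$, and let $\mathbb P^\flat$ denote probability given the data. As in [1], we study
$$\mathfrak D=\sup_{\tau\in\mathbb R^J}\big|\mathbb P\{\forall j:A_j<\tau_j\}-\mathbb P^\flat\{\forall j:A_j^\flat<\tau_j\}\big| .$$

## 3 Theoretical results

### 3.1 Assumptions and definitions

Fix $\kappa\in(0,1/2)$ and put
$$L=\log N,\qquad \Delta=\|\hat y-\mu\|_\infty+m^{-\kappa}.$$
For the Gaussian process pilot, [1] uses the rate $\Delta=O((\log m/m)^\kappa)$ from [19].

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Split $B_j=D_j+O_j$ into its diagonal and off-diagonal parts. The influence $r_{ji}$ of observation $i$ and the scale $s_j$ of the statistic are defined by
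$$r_{ji}^2=\sum_k(B_j)_{ik}^2+(B_j\mu)_i^2,\qquad s_j^2=\sum_ir_{ji}^2=\|B_j\|_F^2+\|B_j\mu\|^2 .$$

**Assumption 3.1.** There is $v>0$ such that $\operatorname{Var}A_j\ge vs_j^2$ for all $j$.

This is automatic if the noise takes at least three values, since then $\operatorname{Var}(a\varepsilon_1+b\varepsilon_1^2)\ge c(a^2+b^2)$.

**Assumption 3.2.** There are $\gamma\in[0,1/2)$ and $\theta>0$ such that, for all $i$ and $j=(n,t)$,
$$r_{ji}\le\theta_ns_j,\qquad \theta_n:=\theta\,(n_-/n)^{1/2-\gamma}.$$

Necessarily $\theta_n\ge(2n)^{-1/2}$.

The proof in [1] treats the statistics as having variance of order $n$, and uses the bound $\|B_j\mu\|_\infty=O(n^\gamma)$. Accordingly, we call the statistics *$\gamma$-regular* if, with fixed constants,
$$\operatorname{Var}A_j\ge cn,\qquad\|B_j\mu\|_\infty\le Cn^\gamma,\qquad\|\mu\|_\infty+\sigma^{-1}\le C .$$
In this case $s_j^2\asymp n$, and both assumptions hold with $\theta_n\asymp n^{\gamma-1/2}$.

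### 3.2 Bootstrap validity

**Theorem 3.1.** There are $c_0,c,C>0$, depending only on $\mathfrak g,v,\gamma,\kappa$, with the following property. Let Assumptions 3.1 and 3.2 hold, let the scheme be matched, and suppose that
$$\max_j\frac{\|B_j\|^2}{s_j^2}\,L\le c_0,\qquad\theta^2L^2\le c_0\log m .\tag{3.1}$$
Then, with probability at least $1-Cm^{-c}$,
$$\mathfrak D\le C\sqrt L\,\big(\theta+\sqrt{n_+}\,\Delta\big).\tag{3.2}$$

**Corollary 3.1.** Let the statistics be $\gamma$-regular, let the scheme be matched, and let $m\ge N^a$ for a fixed $a>0$. Then, with probability at least $1-Cm^{-c}$,
$$\mathfrak D\le C\Big(\sqrt{\log N/n_-^{1-2\gamma}}+\Delta\sqrt{n_+\log N}\Big).$$

Indeed, (3.1) holds when $L/n_-^{1-2\gamma}$ is below a small constant, and otherwise the bound is trivial. For arbitrary $m$, the condition $L^2\le cn_-^{1-2\gamma}$ suffices for (3.1).

Theorem 3.1 is proved in Appendix A. We couple the real and bootstrap errors, following the idea of Bickel and Freedman [2]. Our coupling combines the dyadic construction of [9] with a conditional cost of Marton's type [15]. Some errors are inevitably coupled badly, so we must show that they rarely lie in a window whose statistic exceeds its threshold.

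This follows from a relative anti-concentration inequality (Lemma C.2). Its closest predecessors are Nazarov's inequality (see [6]) and its Rademacher analogue [16], both for linear forms. Its proof adapts the concentration argument of Stein's method [5]. Because the resulting error bounds are relative, they can be summed along the sample with no further loss in $N$.

The next theorem removes (3.1). It allows kernels of finite rank, for which the statistics need not be asymptotically normal.

**Theorem 3.2.** Let $P$ be fixed and take at least three values. Let Assumption 3.2 hold and let the scheme be matched. If $N\to\infty$, $\theta L^4\to0$, and $n_+\theta_{n_+}\Delta L^3\to0$ in probability, then $\mathfrak D\to0$ in probability.

For $\theta_n\asymp n^{\gamma-1/2}$ the conditions read $L^8=o(n_-^{1-2\gamma})$ and $\Delta n_+^{1/2+\gamma}L^3\to0$. Anti-concentration with polylogarithmic dependence on the number of statistics is false for general quadratic forms [4, Proposition 2.6]. In Appendix D we obtain it from a property of likelihood ratios: their positive eigenvalues dominate their negative ones.

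It remains to treat the signed scheme under asymmetric noise.

**Theorem 3.3.** Let Assumptions 3.1, 3.2 and (3.1) hold, and put $\varrho=\max_j\|D_j\|_F/s_j$. For the signed scheme, the conclusion of Theorem 3.1 holds without symmetry after adding
$$C\Big((\theta L^4)^{1/3}+L\sqrt{\varrho\,|\mathbb E\varepsilon_1^3|}\Big)$$
to the right-hand side of (3.2).

We do not claim that the powers of $L$ in Theorems 3.2 and 3.3 are optimal.

**Remark 3.1.** For a fixed smooth kernel the variance is typically of smaller order than $n$, and our theorems allow this. Appendix G verifies the assumptions for well-spread designs and the kernels of [1], whose eigenvalues decay like $l^{-2\aleph}$. With the choice $\rho_n\asymp1/\log n$ of [1], we may take any $\gamma\in(0,1/2)$ and $\theta\asymp\sqrt{\log n_-/n_-}$. The first condition in (3.1) then holds if $L\le c(n_-/\log n_-)^{1/(2\aleph)}$, and $\varrho$ decays polynomially in $n_-$.

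### 3.3 Optimality result

Consider the example
$$\mathfrak N=\{n\},\quad X_i=(i\bmod n)/n,\quad\rho_n\mathsf k(x,x')=(1-n|x-x'|)_+,\quad\sigma=1 .\tag{3.3}$$
For constant $f^*$ its statistics are $0$-regular.

**Theorem 3.4.** In the setting (3.3) the following hold.

(a) Let $f^*\equiv3$, and let the noise take the values $-2,0,2$ with probabilities $\frac18,\frac34,\frac18$. Let $n\le N^{2\kappa}$ with $N$ large, and let $\bar y$ be the mean response over $\mathcal I$. For every $\delta>0$ and every sample, the centered scheme with one of the two pilots $\hat y\equiv\bar y$ and $\hat y\equiv\bar y+\delta$ satisfies
$$\mathfrak D\ge c\min\big\{1,\ \sqrt{L/n}+\delta\sqrt{nL}\big\}.$$

(b) Let $f^*\equiv1$, $\mathbb E\varepsilon_1^3\ne0$, $n\to\infty$ and $n/m\to0$. For the signed scheme with the exact pilot $\hat y=\mu$, the distance $\mathfrak D$ is bounded away from zero with probability tending to one.

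If $\delta\ge m^{-\kappa}$ and $m\to\infty$, both pilots in (a) have $\Delta\le3\delta$ with probability tending to one. Hence, for $\gamma=0$, neither term in Corollary 3.1 can be improved uniformly over kernels and pilots. In particular, $\log N=o(n_-)$ is necessary; this is the scale of the Erdős–Rényi law [10]. Part (b) shows that the term containing $\varrho$ cannot be dropped from Theorem 3.3.

**Remark 3.2.** Theorem 3.1 of [1] contains no nondegeneracy condition, and it is false without one. Take $f^*=0$ and $\mathsf k(x,x')=\min(x,x')$ on $[0,1]$, which satisfy its assumptions with $\aleph=1$. Let all covariates be $0$, except that $X_t=X_{t+1}=1$ for two indices outside $\mathcal I$. The Gaussian process pilot is then zero. As $\rho_n\to0$, the statistic $\sigma^4A_{(n,t)}/\rho_n$ converges in law to $-\varepsilon_1\varepsilon_2$, whereas its signed bootstrap version has a symmetric limit. The two limits differ if $\mathbb E\varepsilon_1^3\neq0$.

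## A Proof of the bootstrap validity result

Rescaling $B_j$ does not change $\mathfrak D$, so in Appendices A–E we take $s_j=1$. Fix thresholds $\tau_j$ and put
$$q_j(x)=(\mu+x)^TB_j(\mu+x)-\tau_j,\qquad M(x)=\max_{j\in\mathcal J}q_j(x),$$
where $\mathcal J=J$ unless a subfamily is specified. The constants $c,C$ never depend on the thresholds or on $c_0$, which is chosen last.

If $x$ has i.i.d. centered coordinates with moments $\alpha_k$, then, omitting the index $j$,
$$\operatorname{Var}q(x)=2\alpha_2^2\|O\|_F^2+4\alpha_2\|B\mu\|^2+4\alpha_3\sum_i(B\mu)_iB_{ii}+(\alpha_4-\alpha_2^2)\|D\|_F^2.\tag{A.1}$$
We call a law $R$ *admissible* if it is centered, $\int e^{u^2/(8\mathfrak g^2)}dR\le2$, and $\operatorname{Var}q_j\ge v/4$ under $R^{\otimes N}$ for all $j$.

Let $\bar\varepsilon$ be the mean error over $\mathcal I$. Given the data, let $Q$ be the law of $\varepsilon_{\iota_1}-\bar\varepsilon$ for the centered scheme, and of $\varsigma_1\varepsilon_{\iota_1}$ for the signed scheme. Then
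$$y^\flat=\mu+x'+e,\qquad x'\sim Q^{\otimes N},\qquad\|e\|_\infty\le3\Delta.\tag{A.2}$$
Jensen's inequality gives $\int e^{u^2/(8\mathfrak g^2)}dQ\le m^{-1}\sum_{k\in\mathcal I}e^{\varepsilon_k^2/(2\mathfrak g^2)}$. Apply Chebyshev's inequality to this average and to the first four sample moments. Together with (A.1), this shows that for a matched scheme $Q$ is admissible with probability at least $1-C/m$.

**Proof of Theorem 3.1.** Fix a sample for which $Q$ is admissible and the couplings of Lemma B.2 exist. We may assume $\sqrt{n_+}\Delta\le1$. Note that (3.1) implies $\theta^2L\le c_0$, since $m\le N$.

*Step 1: removing the pilot.* If $x'$ belongs to the set $\mathcal G$ of Lemma C.1, then
$$|M(x'+e)-M(x')|\le C\sqrt{n_+}\Delta,$$
because $\|B_j(\mu+x')\|\le C$ and $B_j$ involves at most $2n_+$ coordinates. By (C.5) with $\phi=1$, removing $e$ changes the probability of $\{M<0\}$ by at most the right-hand side of (3.2).

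*Step 2: localization.* It remains to compare $P^{\otimes N}$ and $Q^{\otimes N}$. Let $(x_i,x_i')$ be i.i.d. pairs from either of the two couplings in Lemma B.2.

Put $n_k=2^kn_-$. Let the block $(k,b)$ consist of the indices $(n,t)$ with
$$n_k\le n<2n_k,\qquad 2bn_k\le t<2(b+1)n_k .$$
It involves only coordinates in the interval $(2(b-1)n_k,\,2(b+2)n_k)$. Let $V_{kb}$ be the event that $q_j(x)\ge0$ for some $j$ in this block, and define $V'_{kb}$ in the same way from $x'$. Lemma B.1 gives
$$\mathbb P(V_{kb}\setminus V_{kb}')\le\lambda_k\big(\mathbb P(V_{kb})+N^{-3}\big),\qquad\lambda_k=C\sqrt L\,(\theta_{n_k}+\sqrt{n_k}\,m^{-\kappa}).$$

The event $U_{kb}=\bigcap_{b'\le b-3}V_{kb'}^c$ is independent of $(V_{kb},V_{kb}')$. For fixed $k$, each outcome lies in at most three of the events $V_{kb}\cap U_{kb}$.

Suppose that $M(x)\ge0>M(x')$. Choose $k$ for which some $V_{kb}$ occurs, and take the smallest such $b$. Then $U_{kb}\cap V_{kb}\setminus V'_{kb}$ occurs. Therefore
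$$\mathbb P\{M(x)\ge0>M(x')\}\le\sum_k\lambda_k\sum_b\big(\mathbb P(V_{kb}\cap U_{kb})+N^{-3}\big)\le4\sum_{k:\,n_k\le n_+}\lambda_k .$$
Both parts of the last sum are geometric, so it is at most $C\sqrt L(\theta+\sqrt{n_+}\,m^{-\kappa})$. The two couplings bound the difference of the two probabilities of $\{M<0\}$ from both sides. ∎

## B Comparison of the noise laws

For a coupling $(u,u')$ of two laws put
$$\omega(u)=\mathbb E\big[\,|u'-u|+|u'-u|^2\,\big|\,u\,\big].$$
Fix $\kappa'=(\kappa+1/2)/2\in(\kappa,1/2)$.

**Lemma B.1.** Assume (3.1). Let $(x_i,x'_i)$ be i.i.d. pairs with admissible marginals and $\mathbb E\omega^2\le m^{-2\kappa'}$. Suppose that the statistics in $\mathcal J$ depend on a set $W$ of at most $\ell$ coordinates and satisfy $r_{ji}\le\vartheta\le\theta$. Put $p=\mathbb P\{M(x)\ge0\}+N^{-3}$. Then
$$\mathbb P\{M(x)\ge0>M(x')\}\le C\sqrt L\,(\vartheta+\sqrt\ell\,m^{-\kappa})\,p .$$

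**Proof.** We may assume $\sqrt\ell\,m^{-\kappa}\le1$. Then $\vartheta\ge\ell^{-1/2}\ge m^{-1/2}$. We use the notation of Appendix C.

*Step 1: conditioning on one error.* Fix $i$ and $u\in\mathbb R$. The variable $M(x^{i\to u})$ is independent of $x_i$, and $\mathbb P\{|x_i|\le C\}\ge1/2$. On $\mathcal G\cap\{|x_i|\le C\}$, formula (C.2) gives
$$M(x)\ge M(x^{i\to u})-h,\qquad h=C\vartheta\sqrt L(1+|u|)+\vartheta u^2 .$$
Hence Lemma C.2 with $\phi=1$ yields
$$\mathbb P\{M(x^{i\to u})\ge0\}\le2\big(\mathbb P\{M\ge-h\}+N^{-30}\big)\le2e^{C\vartheta L(1+|u|)+C\vartheta\sqrt Lu^2}p .$$
Fix $\beta\in(0,1)$. For small $c_0$, the exponent is at most $\beta(1+u^2)+C\vartheta^2L^2/\beta$. Decreasing $c_0$ and using (3.1), we get
$$\mathbb P\{M(x)\ge0\mid x_i=u\}\le Cm^\beta e^{\beta u^2}p .$$

All moments of $\omega$ are bounded, by Jensen's inequality. With $\lambda=16\mathfrak g^2\beta<1$, Hölder's inequality gives
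$$\mathbb E\,\omega^2e^{\beta u^2}\le(\mathbb E\omega^2)^{1-\lambda}\big(\mathbb E\,\omega^2e^{u^2/(16\mathfrak g^2)}\big)^\lambda\le Cm^{-2\kappa'(1-\lambda)} .$$
Choose $\beta$ so that $2\kappa'(1-\lambda)-\beta>2\kappa$. With $\delta=m^{-\kappa}/\log m$ we obtain
$$\mathbb E[\omega(x_i)^2\mathbf 1\{M\ge0\}]+N^{-4}\le C\delta^2p .\tag{B.1}$$

*Step 2: the cost near the threshold.* Put $\Omega^2=\sum_{i\in W}\omega(x_i)^2$ and $a=\sqrt\ell\,\delta\le1$. Then $\Omega+\Omega^2\le a+2\Omega^2/a$. Apply (C.5) with $\phi=1$ and with $\phi=\omega^2$, and use (B.1). For $\vartheta\le h\le\infty$ this gives
$$\mathbb E\big[(\Omega+\Omega^2)\mathbf 1\{0\le M<h\}\big]\le Ca\min(1,\sqrt L\,h)\,p .\tag{B.2}$$

*Step 3: crossing the threshold.* Condition on $x\in\mathcal G$, and let $j$ attain $M(x)$. The coordinates of $d=x'-x$ are conditionally independent, and
$$q_j(x')-q_j(x)=2\langle B_j(\mu+x),d\rangle+d^TB_jd .$$
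Since $\|B_j(\mu+x)\|\le C$ and $\|B_j\|_F\le1$, the Cauchy–Schwarz inequality gives
$$\mathbb E\big[|q_j(x')-q_j(x)|\,\big|\,x\big]\le C(\Omega+\Omega^2).$$
The event $M(x)\ge0>M(x')$ requires $|q_j(x')-q_j(x)|>M(x)$. By Markov's inequality, its probability is at most
$$N^{-30}+\mathbb P\{0\le M<\vartheta\}+C\,\mathbb E\big[(\Omega+\Omega^2)M^{-1}\mathbf 1\{M\ge\vartheta\}\big].$$
The first two terms are at most $C\sqrt L\vartheta p$, by (C.5). For the third, split $[\vartheta,\infty)$ into $O(\log m)$ dyadic intervals and $[1,\infty)$. By (B.2), each piece contributes at most $Ca\sqrt L\,p$. Since $a\log m=\sqrt\ell\,m^{-\kappa}$, the claim follows. ∎

**Lemma B.2.** For a matched scheme, with probability at least $1-Cm^{-c}$, each of the ordered pairs $(P,Q)$ and $(Q,P)$ has a coupling with $\mathbb E\omega^2\le m^{-2\kappa'}$.

**Proof.** Let $Q_0$ be $Q$ before centering, with $Q_0=Q$ for the signed scheme. For each Borel set $S$, $Q_0(S)$ is an average of $m$ independent $[0,1]$-valued variables with mean $P(S)$.

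Let $\pi$ be the projection of $\mathbb R$ onto $[-T,T]$, where $T=C\sqrt{\log m}$. Let $\mathcal S_k$ consist of the preimages under $\pi$ of $2^k$ equal subintervals. Put
$$H_k^2=\sum_{S\in\mathcal S_k}\big(\sqrt{P(S)}-\sqrt{Q_0(S)}\big)^2 .$$
Then $\mathbb EH_k^2\le\sum_{S:P(S)>0}\operatorname{Var}Q_0(S)/P(S)\le2^k/m$.

Let $(R,R')$ be $(P,Q_0)$ or $(Q_0,P)$. We construct $(u,u')$ by descending these nested partitions. While both points lie in the same cell, choose their subcells by a maximal coupling of the two conditional laws. After they separate, or at depth $m$, draw them independently from the conditional laws on their cells. The marginals are $R$ and $R'$.

Let $a_k(u)=R'(S)/R(S)$, where $S\in\mathcal S_k$ contains $u$. Given $u$, the probability of separating between depths $k$ and $k+1$ is zero if $a_k=0$. Otherwise it is at most
$$(1-a_{k+1}/a_k)_+\le(1-a_{k+1})_++(1-1/a_k)_+\le2|1-\sqrt{a_{k+1}}|+2|1-\sqrt{a_k}| .$$
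Such a separation gives $|\pi u-\pi u'|\le2T2^{-k}$. Moreover, $\|1-\sqrt{a_k}\|_{L^2(R)}\le H_k$.

Put $\chi(u)=(|u|-T)_++3(|u|-T)_+^2$. Then
$$|u-u'|+|u-u'|^2\le(1+6T)|\pi u-\pi u'|+\chi(u)+\chi(u').$$
Consequently,
$$\|\omega\|_{L^2(R)}\le CT^2\Big(2^{-m}+\sum_k2^{-k}H_k\Big)+\|\chi\|_{L^2(P)}+\|\chi\|_{L^2(Q_0)} .$$
The right-hand side has expectation at most $Cm^{-1/2}\log m$. Centering replaces $\omega$ by at most $2\omega+|\bar\varepsilon|+2\bar\varepsilon^2$, which preserves this bound. Markov's inequality completes the proof. ∎

## C Anti-concentration inequality

We use the Hanson–Wright inequality [17], combined with the sub-Gaussian bound for linear forms. If $x$ has independent centered coordinates with bounded sub-Gaussian norms and $f(x)=x^TUx+b^Tx$, then with probability at least $1-N^{-40}$
$$|f(x)-\mathbb Ef(x)|\le C\big(\sqrt L(\|U\|_F+\|b\|)+L\|U\|\big).\tag{C.1}$$

Let $x\sim R^{\otimes N}$ with $R$ admissible. Write $x^{i\to u}$ for $x$ with its $i$-th coordinate replaced by $u$. Omitting the index $j$, put $G=2B\mu+2Ox$ and $w_i(u)=G_iu+B_{ii}u^2$. The coefficient $G_i$ does not depend on $x_i$, and
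$$\xi_i:=q(x^{i\to u})-q(x)=w_i(u)-w_i(x_i).\tag{C.2}$$
Let $\mathbb E_u$ denote integration over $u\sim R$, and define the drift
$$\mathcal Lq:=\sum_i\mathbb E_u\xi_i=-2\langle B\mu,x\rangle-2x^TOx-\sum_iB_{ii}(x_i^2-\mathbb Ex_i^2).\tag{C.3}$$
In this appendix we assume that $\|B_j\|^2L\le c_0$ and $r_{ji}\le\vartheta$ for $j\in\mathcal J$, where $\vartheta^2L\le c_0$.

**Lemma C.1.** There are a constant $C_1\ge1$ and a set $\mathcal G$ of probability at least $1-N^{-30}$ on which, for all $j\in\mathcal J$ and with $\eta=C_1\vartheta$,
$$\|x\|_\infty\le C\sqrt L,\qquad\|G\|_\infty\le C\vartheta\sqrt L,\qquad|\mathcal Lq|\le C\sqrt L,$$
$$\|G\|+\|B(\mu+x)\|\le C,\qquad\sum_i\mathbb E_u\min(\xi_i^2,\eta^2)\ge v/64 .$$

**Proof.** The first three bounds follow from (C.1) and (C.3).

Put $\zeta_i=w_i(u)-w_i(u')$, and regard $\zeta$ as an element of the Hilbert space $L^2(R\otimes R)^N$. Each of $G$, $B(\mu+x)$ and $\zeta$ has the form $a+Tx$, with $\|a\|+\|T\|_F\le C$ and $\|T\|\le C\|B\|$. By (C.1), its squared norm is within $C\sqrt{c_0}$ of its mean. This proves the fourth bound. It also gives $\|\zeta\|^2\ge v/4$, because the Efron–Stein inequality [3] yields $\mathbb E\|\zeta\|^2\ge2\operatorname{Var}q\ge v/2$.

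The function $H(x)=\|(|\zeta|-\eta)_+\|$ is convex and $C\|B\|$-Lipschitz. A centered sub-Gaussian variable $u$ is dominated in the convex order by $\mathcal N(0,C)$, as one sees by comparing $\mathbb E(\pm u-a)_+$ for $a\ge0$. Apply this one coordinate at a time, and then use Gaussian concentration [3]. For $Z\sim\mathcal N(0,CI)$ and $\lambda>0$ we obtain
$$\mathbb Ee^{\lambda H(x)}\le\mathbb Ee^{\lambda H(Z)}\le\exp\big(\lambda\mathbb EH(Z)+C\lambda^2\|B\|^2\big).$$
Since $(|z|-\eta)_+^2\le z^4/\eta^2$, we have $\mathbb EH(Z)^2\le C\eta^{-2}\sum_ir_i^4\le C/C_1^2$. For large $C_1$ and small $c_0$, it follows that
$$H(x)\le C/C_1+C\sqrt{c_0}\le\sqrt v/4$$
with probability at least $1-N^{-40}$.

Thus $\|\min(|\zeta|,\eta)\|\ge\sqrt v/4$. As $\zeta_i$ is the difference of two copies of $\xi_i$, we also have $\|\min(|\zeta|,\eta)\|^2\le4\sum_i\mathbb E_u\min(\xi_i^2,\eta^2)$. A union bound completes the proof. ∎

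**Lemma C.2.** Fix $i$ and a function $\phi\ge0$ with $\mathbb E\phi(x_i)^4\le C$. Put
$$F(a)=\mathbb E[\phi(x_i)\mathbf 1\{M\ge a\}]+N^{-4}.$$
For all $a\in\mathbb R$ and $h\ge0$,
$$F(a-h)\le e^{C\sqrt L(h+\vartheta)}F(a),\tag{C.4}$$
$$\mathbb E[\phi(x_i)\mathbf 1\{a\le M<a+h\}]\le C\sqrt L\,(h+\vartheta)F(a).\tag{C.5}$$

**Proof.** Let $\psi$ be the convex $C^1$ function that vanishes on $(-\infty,a-\eta]$ and has $\psi''=\mathbf 1_{[a-\eta,a+2\eta]}$. Then $0\le\psi'\le3\eta\mathbf 1_{[a-\eta,\infty)}$, and
$$\psi(z+\xi)-\psi(z)\ge\psi'(z)\xi+\tfrac12\mathbf 1\{a\le z<a+\eta\}\min(\xi^2,\eta^2).$$

Define $\xi_k$ by (C.2), using an index $j$ that attains $M(x)$. Then $M(x^{k\to u})\ge M(x)+\xi_k$. Resampling a coordinate $k\ne i$ preserves the joint law of $(x_i,M)$. Summing over such $k$, we get
$$0\ge\mathbb E\Big[\phi(x_i)\psi'(M)\sum_{k\ne i}\mathbb E_u\xi_k\Big]+\frac12\mathbb E\Big[\phi(x_i)\mathbf 1\{a\le M<a+\eta\}\sum_{k\ne i}\mathbb E_u\min(\xi_k^2,\eta^2)\Big].$$

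On $\mathcal G$ the first sum is at most $C\sqrt L$ in absolute value, since the omitted term is at most $C\vartheta L\le C\sqrt L$. The second sum is at least $v/64-\eta^2\ge v/128$ there.

To handle $\mathcal G^c$, note that the maximum over $j$ of the absolute value of the first sum has $L^2$ norm at most $CN$. By Hölder's inequality, $\mathcal G^c$ contributes at most $C\eta N^{-6}$ to the first expectation. Also $\mathbb E[\phi(x_i)\mathbf 1_{\mathcal G^c}]\le CN^{-22}$. Since $\eta\ge N^{-1/2}$, we conclude that for every $a$
$$F(a)-F(a+\eta)\le\lambda F(a-\eta),\qquad\lambda=C\eta\sqrt L\le1/4 .$$

If $F(a-\eta)\le2F(a)$, this gives $F(a+\eta)\ge(1-2\lambda)F(a)\ge F(a)/2$. The premise holds for all sufficiently negative $a$. By induction, $F(a+\eta)\ge(1-2\lambda)F(a)$ for all $a$. Iterating $\lceil h/\eta\rceil$ times proves (C.4). Finally, the left-hand side of (C.5) equals $F(a)-F(a+h)$, so (C.5) follows from (C.4). ∎

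## D Proof of the result for arbitrary spectra

In this appendix the constants may depend on $P$, and (3.1) is not assumed.

**Proof of Theorem 3.2.** The hypotheses force $m\to\infty$. Condition on a sample for which $Q$ is admissible, and couple $x\sim P^{\otimes N}$ with $x'\sim Q^{\otimes N}$ by Lemma B.2. For $d=x'-x$, Hölder's inequality gives
$$\mathbb Ee^{|d_i|}\le1+\mathbb E|d_i|e^{|d_i|}\le1+Cm^{-\kappa}.$$
By Chernoff's bound and (C.1), with probability at least $1-1/N$ we have, for all $j=(n,t)$,
$$\sum_{t-n<i\le t+n}|d_i|\le C(n\Delta+L),\qquad\|B_j(\mu+x)\|_\infty+\|B_j(\mu+x')\|_\infty\le C\theta_n\sqrt L .$$
With $e$ from (A.2),
$$q_j(x'+e)-q_j(x)=\langle B_j(2\mu+x+x'),d\rangle+2\langle B_j(\mu+x'),e\rangle+e^TB_je .$$
The last term is at most $Cn\Delta^2\le C(n\theta_n\Delta)^2$ in absolute value, and $n\theta_n$ increases with $n$. Hence, once $n_+\theta_{n_+}\Delta\le1$,
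$$|M(x'+e)-M(x)|\le h:=C\sqrt L\,(\theta L+n_+\theta_{n_+}\Delta).$$
Since $hL^{5/2}\to0$ in probability, the next lemma completes the proof. ∎

**Lemma D.1.** Let $P$ take at least three values, let $x\sim P^{\otimes N}$, and let $r_{ji}\le\theta$. If $N\to\infty$ and $(\theta L+h)L^{5/2}\to0$, then $\mathbb P\{|M(x)|\le h\}\to0$ uniformly in the thresholds.

**Proof.** *Step 1: the spectrum.* On a window put $U=\operatorname{diag}(I_n,-I_n)$, so that $K^0=(K+UKU)/2$. Operator convexity of the inverse gives $B+UBU\succeq0$. Hence the $k$-th largest eigenvalue of $B$ is at least the $k$-th largest eigenvalue of $-B$. It follows that
$$\operatorname{tr}(B\Pi)\ge0\tag{D.1}$$
whenever $\Pi$ is the spectral projector onto the eigenvalues whose modulus exceeds a given level.

*Step 2: the drift.* Put
$$g=B(\mu+x),\qquad\Gamma=\sum_i\mathbb E_u\xi_i^2,\qquad b=\|B\|_F+L^{-1/2}.$$
The functions $1,u,u^2$ are linearly independent in $L^2(P)$. Therefore
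$$\mathbb E_u\xi_i^2\asymp w_i(x_i)^2+G_i^2+B_{ii}^2,\qquad\mathbb E_u\xi_i^4\le C(\mathbb E_u\xi_i^2)^2 .$$
We have $g_i=G_i/2+B_{ii}x_i$ and $|B_{ii}x_i|\le|B_{ii}|+|G_i|+|w_i(x_i)|$. Thus $\|g\|^2+\|D\|_F^2\le C\Gamma$.

Fix $\lambda\in(0,1)$. Let $\Pi$ correspond to the level $\lambda b/L$, so that its rank is at most $L^2/\lambda^2$. Put $B'=B(I-\Pi)$ and $s'^2=\|B'\|_F^2+\|B'\mu\|^2$. By (C.1), the following bounds hold for all $j$ on a set $\mathcal G'$ of probability at least $1-1/N$:
$$\|x\|_\infty\le C\sqrt L,\qquad\max_i\mathbb E_u\xi_i^2\le C\theta^2L^2,\qquad\|\Pi x\|\le CL/\lambda,$$
$$\|Bx\|+\|Ox\|\le C\sqrt L\|B\|_F,\qquad|x^TOx|\le CLb,\qquad\Big|\sum_iB_{ii}(x_i^2-1)\Big|\le CL\|D\|_F,$$
$$|\langle B'(\mu+x),x\rangle-\operatorname{tr}B'|\le C(\sqrt Ls'+\lambda b),\qquad s'\le C(\|g\|+\lambda b/\sqrt L).$$
For the last bound, apply (C.1) to $\|B'(\mu+x)\|^2$, which has mean $s'^2$ and is at most $\|g\|^2$.

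Formula (C.3) can be rewritten as
$$-\mathcal Lq=2\langle g,\Pi x\rangle+2\big(\langle B'(\mu+x),x\rangle-\operatorname{tr}B'\big)-2\operatorname{tr}(B\Pi)-\sum_iB_{ii}(x_i^2-1).$$
Also $1\le\|B\|_F+\|B\mu\|\le\|g\|+C\sqrt L\|B\|_F$ on $\mathcal G'$. Using (D.1), we obtain on $\mathcal G'$
$$-\mathcal Lq\le C\big(\lambda^{-1}L\sqrt\Gamma+\lambda b\big),\qquad\Gamma+\|O\|_F^2\ge cb^2,\tag{D.2}$$
with constants independent of $\lambda$.

*Step 3: resampling increases a statistic with constant probability.* Let $x(t)$ start at $x$, with each coordinate redrawn from $P$ at the times of its own rate-one Poisson process. Take a time $t$ such that
$$(\theta L+h)\sqrt L=o(t),\qquad t=o(L^{-2}).\tag{D.3}$$
Condition on $x\in\mathcal G'$, and keep the functions $w_i$ as defined at $x$. Put $p=1-e^{-t}$ and $z=x(t)-e^{-t}x$. The $z_i$ are independent and centered, with $\mathbb Ez_i^2\asymp t(1+x_i^2)$ and $\mathbb Ez_i^4\le CL\,\mathbb Ez_i^2$. Expanding the quadratic form gives
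$$q(x(t))-q(x)=p\,\mathcal Lq+Y_t+Z_t,\tag{D.4}$$
$$Y_t=\sum_i\big(w_i(x_i(t))-\mathbb Ew_i(x_i(t))\big)+z^TOz,\qquad Z_t=-2p\,x^TOz+p^2x^TOx .$$

The two parts of $Y_t$ are orthogonal. Hence, by (D.2),
$$V:=\mathbb EY_t^2\asymp t\Gamma+t^2\sum_{i\ne k}B_{ik}^2(1+x_i^2)(1+x_k^2)\ge ct^2b^2 .$$
In particular $\theta L+h=o(\sqrt V)$ and $\mathbb EZ_t^2\le Ct^3L^2b^2=o(V)$.

The first part of $Y_t$ has fourth moment at most $3V^2+Ct\sum_i\mathbb E_u\xi_i^4\le3V^2+C\theta^2L^2V$. For the second part, use coordinatewise symmetrization and Bonami's inequality [3], which compares the fourth and second moments of a Rademacher chaos:
$$\mathbb E(z^TOz)^4\le C\,\mathbb E\Big(\sum_{i\ne k}B_{ik}^2z_i^2z_k^2\Big)^2\le C(V^2+\theta^2L^2V).$$
The last step separates pairs sharing zero, one or two indices, and uses $\sum_kB_{ik}^2\le\theta^2$.

Thus $Y_t$ is centered and $\mathbb EY_t^4\le CV^2$. This implies $\mathbb E(Y_t)_+\ge c\sqrt V$, and the Paley–Zygmund inequality gives $\mathbb P\{Y_t\ge c_1\sqrt V\}\ge c_1$, with $c_1$ independent of $\lambda$. By (D.2),
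$$t(\mathcal Lq)_-\le C(\lambda^{-1}L\sqrt t+\lambda)\sqrt V .$$
Fix $\lambda$ so that this is at most $c_1\sqrt V/4$ for large $N$. With $S=\sqrt V+t(\mathcal Lq)_+$, the event
$$\mathcal H=\{q(x(t))-q(x)\ge cS\}$$
then has conditional probability at least $c$.

*Step 4: the increase persists.* Fix $\delta\in(0,1/2)$ and put $t'=(1+\delta)t$. Let $z'$ correspond to $t'$, and subtract the decompositions (D.4) at the two times.

The drift terms differ by at most $C\delta S$, and the $Z$ terms are $o(S)$ in $L^2$. The difference of the sums over $i$ has variance at most $C\delta t\Gamma$. The remaining term is $(z'-z)^TO(z'+z)$, whose second moment is at most
$$2\sum_{i\ne k}B_{ik}^2\,\mathbb E(z_i'-z_i)^2\,\mathbb E(z_k'+z_k)^2\le C\delta V .$$
Therefore, for large $N$,
$$\mathbb E\big[(q(x(t'))-q(x(t)))^2\,\big|\,x\big]\le C\delta S^2.\tag{D.5}$$

*Step 5: summing over time scales.* Let $\mathcal A=\mathcal G'\cap\{|M|\le h\}$ and $f(x)=\mathbb P\{x(\delta t)\in\mathcal A\mid x\}$. For $x\in\mathcal A$, apply Steps 3 and 4 to an index attaining $M(x)$.

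On $\mathcal H$, the event $x(t')\in\mathcal A$ forces this statistic to decrease by at least $cS-2h\ge cS/2$ between $t$ and $t'$. By (D.5) and the Markov property, $\mathbb E[f(x(t))\mathbf 1_{\mathcal H}\mid x]\le C\delta$. Since $(a-a')^2\ge a^2-2a'$ for $a,a'\in[0,1]$,
$$\mathbb E\big[(f(x)-f(x(t)))^2\,\big|\,x\big]\ge cf(x)^2-C\delta\qquad(x\in\mathcal A).\tag{D.6}$$

Let $T_s$ be the self-adjoint semigroup of the process. The function
$$\Psi(s)=\langle\mathbf 1_{\mathcal A},T_s\mathbf 1_{\mathcal A}\rangle=\|T_{s/2}\mathbf 1_{\mathcal A}\|_2^2$$
is nonincreasing and lies in $[\mathbb P(\mathcal A)^2,1]$. We have
$$\mathbb E[\mathbf 1_{\mathcal A}f^2]\ge\Psi(\delta t)^2\ge\mathbb P(\mathcal A)^4,\qquad\mathbb E(f(x)-f(x(t)))^2=2\Psi(2\delta t)-2\Psi(2\delta t+t).$$
Integrating (D.6) over $\mathcal A$ gives
$$c\,\mathbb P(\mathcal A)^4-C\delta\le2\big(\Psi(2\delta t)-\Psi(2t)\big).$$
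The times $t\delta^k$, for $0\le k\le1/\delta$, all satisfy (D.3). Summed over these times, the right-hand side telescopes to at most $2$. Hence $\mathbb P(\mathcal A)^4\le C\delta$ for large $N$. As $\delta$ is arbitrary, the lemma follows. ∎

## E Proof of the result for random signs

**Proof of Theorem 3.3.** Let $P^s$ be the law of $\varsigma_1\varepsilon_1$. For the signed scheme, $Q$ depends only on the absolute values of the errors. The proof of Theorem 3.1 therefore compares the bootstrap with noise of law $P^s$, provided that $P^s$ satisfies the variance condition.

Consider the mixtures $R_z=(1-z)P+zP^s$, for $z\in[0,1]$. Among their first four moments only the third varies. Formula (A.1) is affine in $\alpha_3$, and it is nonnegative for the law of $-\varepsilon_1$. Hence $\operatorname{Var}q_j\ge v/2$ under every $R_z$, and all these laws are admissible.

It remains to compare $P$ with $P^s$. We use the soft-max interpolation of [6, 8]. Let $\alpha_3=\mathbb E\varepsilon_1^3$ and
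$$\lambda=(\theta L^4)^{1/3}+L\sqrt{\varrho|\alpha_3|},\qquad h=\lambda/\sqrt L,\qquad\beta=2L/h .$$
We may assume that $\lambda$ is small. Take a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $a\in\mathbb R^J$ put
$$\Phi(a)=\chi\Big(\frac1{\beta h}\log\sum_je^{\beta a_j}\Big),\qquad\pi_j(a)=\frac{e^{\beta a_j}}{\sum_ke^{\beta a_k}} .$$
Outside $\{|\max_ja_j|\le h\}$, the function $\Phi$ equals $\mathbf 1\{\max_ja_j<0\}$ and its derivatives vanish. Differentiation gives
$$|\Phi''[b,b']|\le CLh^{-2}\|b\|_{L^2(\pi)}\|b'\|_{L^2(\pi)},\qquad|\Phi'''[b,b,b]|\le CL^2h^{-3}\|b\|^3_{L^3(\pi)} .$$

Write $q=(q_j)_{j\in J}$. For $x\sim R_z^{\otimes N}$,
$$\frac d{dz}\mathbb E\Phi(q(x))=\sum_i\mathbb ET_i,\qquad T_i=\int\Phi(q(x^{i\to u}))\,(P^s-P)(du).$$
Since $T_i$ is independent of $x_i$,
$$\mathbb E|T_i|\le2\mathbb E\big[|T_i|\mathbf 1_{\mathcal G}\mathbf 1\{|x_i|\le C\}\big]+2N^{-30}.$$

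Expand $\Phi$ to second order at $q(x^{i\to0})$, with increment $(w_{ji}(u))_j$. The only Taylor term that survives integration is $-\alpha_3\Phi''[(G_{ji})_j,((B_j)_{ii})_j]$.

On $\mathcal G\cap\{|x_i|\le C\}$, every intermediate point lies within $C\theta\sqrt L(1+u^2)\le h(1+u^2)$ of $q(x)$ in the sup-norm. The weights at such a point are thus at most $e^{C\lambda^2(1+u^2)}\pi_j(q(x))$, and the derivatives vanish there unless $|M(x)|\le h(2+u^2)$.

We now sum over $i$, using the Cauchy–Schwarz inequality and the following bounds, valid on $\mathcal G$:
$$\|G_j\|\le C,\qquad\|D_j\|_F\le\varrho,\qquad\sum_i|w_{ji}(u)|^3\le C\theta\sqrt L(1+u^6).$$
By (C.5), $\mathbb P\{|M|\le h(2+u^2)\}\le C\lambda(1+u^2)$. Integrating the sub-Gaussian variable $u$, we obtain
$$\Big|\frac d{dz}\mathbb E\Phi(q(x))\Big|\le C\lambda\big(|\alpha_3|\varrho Lh^{-2}+\theta L^{5/2}h^{-3}\big)+2N^{-29}\le C\lambda .$$
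Replacing $\Phi$ by the indicator costs another $C\lambda$, by (C.5). ∎

## F Proof of the optimality result

**Proof of Theorem 3.4.** In (3.3), $K_j$ splits into $n$ copies of $\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$. Hence
$$12A_{(n,t)}=\sum_{i=t-n+1}^tH(y_i,y_{i+n}),\qquad H(u,u')=u^2+u'^2-4uu' .$$

(a) With the first pilot, $y_i^\flat=y_{\iota_i}\in\{1,3,5\}$. Thus $S=12A_j^\flat$ is a sum of $n$ bounded i.i.d. integer variables. The second pilot adds $\delta$ to each response. Since
$$H(u+\delta,u'+\delta)=H(u,u')-2\delta(u+u')-2\delta^2,$$
this lowers $S$ by at least $4n\delta$.

Put $F(a)=\mathbb P^\flat\{S\ge a\}$, $w=\lceil4n\delta\rceil$, $k_0=\lfloor N/(2n)\rfloor$ and $\ell=\log k_0\ge cL$. Let $a_0$ be the largest integer with $F(a_0)\ge1/2$. Let $r$ be the first positive integer with $F(a_0+rw)<1/k_0$. Hoeffding's inequality gives $r\le1+C\sqrt{n\ell}/w$.

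Over these $r$ steps, $F$ is multiplied by at most $2/k_0\le e^{-\ell/2}$. Hence some integer $a$ satisfies
$$F(a)\ge1/k_0,\qquad F(a+w)/F(a)\le e^{-\ell/(2r)} .$$

Set the threshold $a/12$ on $k=\lceil1/(2F(a))\rceil\le k_0$ disjoint windows, and make all other thresholds large enough to be inactive. The bootstrap probability equals $(1-F(a))^k$ for the first pilot. For the second it is at least $(1-F(a+w))^k$, because $w-1<4n\delta$. The difference is at least
$$k\big(F(a)-F(a+w)\big)(1-F(a))^{k-1}\ge\tfrac14\big(1-e^{-\ell/(2r)}\big)\ge c\min\{1,w\sqrt{L/n}\}.$$
One of the two bootstrap probabilities differs from the true one by at least half of this amount. It remains to note that $w\ge(1+4n\delta)/2$.

(b) We have
$$H(1+u,1+u')=(u^2-2u-1)+(u'^2-2u'-1)-4uu' .$$
With $\alpha_k=\mathbb E\varepsilon_1^k$, the variable $12A_j/\sqrt n$ therefore converges to $\mathcal N(0,\,22+2\alpha_4-8\alpha_3)$. Its signed bootstrap version has conditional mean $O_{\mathbb P}(\sqrt{n/m})$, and the bootstrap errors have third moment zero. By Lyapunov's theorem its conditional law converges in probability to $\mathcal N(0,\,22+2\alpha_4)$. The two limits differ. ∎

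## G The assumptions for a fixed kernel

Let $\sigma$ be fixed, and let $\mathsf k(x,x')=\sum_l\nu_l\psi_l(x)\psi_l(x')$ with $\|\psi_l\|_\infty\le C$, $\nu_l\asymp l^{-2\aleph}$ and $\aleph>1/2$. Let $f^*=\sum_lf_l\psi_l$ with $\sum_lf_l^2/\nu_l\le C$. Suppose that $\rho_n\le C$ and $n\rho_n\to\infty$. Put
$$a=\frac{\sigma^2}{n\rho_n},\qquad d_n=(n\rho_n)^{1/(2\aleph)},\qquad\Sigma=\operatorname{diag}\Big(\frac{\nu_l}{\nu_l+a}\Big),\qquad\varphi(x)=\Sigma^{1/2}(\psi_l(x))_l .$$
For a set $W$ of indices let $S_W=n^{-1}\sum_{i\in W}\varphi(X_i)\varphi(X_i)^T$. If the covariates were drawn from a law under which the $\psi_l$ are orthonormal, $S_W$ would have mean $\Sigma$ for $|W|=n$. We call the design *well spread* if $\|S_W-\Sigma\|\le1/100$ for both halves $W$ of every window.

**Lemma G.1.** For a well-spread design and large $n_-$, Assumption 3.1 holds, and for $j=(n,t)$
$$\frac{r_{ji}^2}{s_j^2}\le\frac C{n\rho_n},\qquad\frac{\|B_j\|^2}{s_j^2}\le\frac C{d_n},\qquad\frac{\|D_j\|_F^2}{s_j^2}\le\frac{Cd_n}n .$$

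**Proof.** Let $W$ be a window or one of its halves. Let $K_W$ be the corresponding block of $K_j$, and let $\Phi_W$ have rows $\varphi(X_i)^T$, $i\in W$. Woodbury's identity gives
$$H_W:=I-\sigma^2K_W^{-1}=n^{-1}\Phi_WT_W\Phi_W^T,\qquad T_W=(I-\Sigma+S_W)^{-1},\qquad\|T_W\|\le2 .$$
We have $\|\varphi(x)\|^2\le Cd_n$ and $0\preceq H_W\preceq I$. Hence $(H_W^2)_{ii}\le(H_W)_{ii}\le Cd_n/n$.

Write $\mu_W=\Phi_Wb$ with $b=\Sigma^{-1/2}(f_l)_l$. Then
$$(I-H_W)\mu_W=\Phi_WT_W(I-\Sigma)b,\qquad\|(I-\Sigma)b\|^2\le b^T(I-\Sigma)b\le Ca .$$
Label the two halves by $1,2$ and the whole window by $W$. Since $2\sigma^2B_j=H_1\oplus H_2-H_W$, we obtain $r_{ji}^2\le Cd_n/(n\rho_n)$ and $\|D_j\|_F^2\le Cd_n^2/n$.

It remains to bound $s_j$ from below. The off-diagonal block of $H_W$ has squared Frobenius norm
$$\|S_1^{1/2}T_WS_2^{1/2}\|_F^2\ge\tfrac14\|S_1T_WS_2\|_F^2 .$$
The operator $S_1T_WS_2$ is within $1/12$ of $\Sigma^2(I+\Sigma)^{-1}$ in spectral norm. The latter has diagonal entries at least $1/6$ at the indices with $\nu_l\ge a$, and there are at least $cd_n$ such indices. Therefore $s_j^2\ge cd_n$, which proves the three bounds. Assumption 3.1 follows from (A.1), because $\|D_j\|_F/s_j\to0$. ∎
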